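# Alternating Branching in Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound method for a bilinear program in $x$ and $y$ may subdivide one block of variables only, or may pass back and forth between the two. We determine how much this alternation can be worth when each branching involves a single block. Call a run of branchings on the same block a phase. For an explicit jointly constrained program with $O(n)$ variables and polynomially bounded integer data, and for every fixed $k$, the smallest tree with $k$ phases has $\exp(n^{1/k+o(1)})$ leaves. With $\lfloor\log_2 n\rfloor$ phases, $n^{O(\log n)}$ leaves suffice. The lower bound allows arbitrary subdivisions of either block and exact convex envelopes on the cells, the joint constraints being imposed linearly.

For separately constrained programs and sum-of-squares bounds of fixed degree, we show that tree size can reproduce monotone formula size. Every monotone circuit yields a program of polynomial encoding length, with exponentially large coefficients, whose smallest tree matches the smallest equivalent monotone formula up to a polynomial factor. For each fixed $k\ge2$, some of these programs are solved by polynomially many rectangles in $k$ phases, while $k-1$ phases require a number of leaves exponential in a power of the input length.

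## Introduction

We consider the bilinear program

$$
\begin{aligned}
&\underset{(x,y)}{\text{minimize}} && \phi(x,y)=c^Tx+x^TAy+d^Ty\\
&\text{subject to} && x\in X,\quad y\in Y,\quad Gx+Hy\le e,
\end{aligned}\tag{1}
$$

where $X$ and $Y$ are polytopes. The last constraints are called *joint*. When they are absent the program is *separately constrained*.

Al-Khayyal and Falk [1] solve such problems by subdividing the ranges of both $x$ and $y$, and replacing each product by its convex envelope over a rectangle (see also McCormick [17]). Since (1) becomes linear when $x$ is fixed, subdividing $x$ alone is enough for convergence. Floudas and Visweswaran [8], Ben-Tal, Eiger and Gershovitz [2], and Epperly and Pistikopoulos [6] built methods on this fact. Konno [14] instead removes parts of $X$ and $Y$ by cuts.

Kannan and Barton [11] compare full-space and reduced-space schemes through the order of convergence of particular bounds on shrinking boxes. Such results leave open whether branching on the second block is essential or only compensates for a weak bound. The rectangular bound can indeed be weak, as Boland et al. [3] show. Much stronger bounds are available from Sherali and Alameddine [21] and Lasserre [16].

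In this paper we show that these stronger bounds cannot replace branching on both blocks, and that the number of changes between the blocks matters at every level.

* For a simple jointly constrained program, the best tree with $k$ phases has $\exp(n^{1/k+o(1)})$ leaves for each fixed $k$. This holds with the rectangular bound and also with the exact convex envelope on every cell (Theorems 1 and 3).
* For separately constrained programs and bounds of fixed degree, we embed the monotone formula problem in branch and bound, with phases corresponding to depth (Theorems 2 and 4). This separates $k$ phases from $k-1$ exponentially (Theorem 5).
* For fixed $k\ge2$, a tree of $N$ leaves built from hyperplane splits can always be rearranged into $k$ phases with $\exp(N^{O(1/k)})$ leaves (Theorem 6). By Theorem 5, this form of bound is best possible.

We know of no earlier hierarchy of this kind for spatial branching. The correspondence between two-party protocols and monotone formulas is due to Karchmer and Wigderson [12]. It has been applied to discrete proof systems by Impagliazzo, Pitassi and Urquhart [10] and Krajíček [15], and Gläser and Pfetsch [9] use monotone interpolation for integer branch and bound. Hiding each variable behind a pointer is a device of Raz and McKenzie [20]. The new difficulty here is that one leaf may solve a very powerful convex problem. Our main work is to show that a leaf nevertheless sees only a few of the hidden variables.

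## The problem

A *tree* for (1) has a *cell* $X'\times Y'$ at each node, with $X\times Y$ at the root. The children of an *$x$-node* have cells $X_1\times Y',\dots,X_r\times Y'$, where $X'=X_1\cup\dots\cup X_r$. A *$y$-node* is defined symmetrically, and every internal node is of one of these two kinds. In our lower bounds the pieces may overlap and need not be convex.

A *phase* is a maximal run of internal nodes of one kind on a path from the root. A tree has $k$ phases if no path has more than $k$. It *certifies* $\gamma$ if the bound at every leaf is at least $\gamma$. Empty cells and infeasible relaxations have bound $+\infty$. We use three bounds.

(a) The *rectangular bound* is that of [1]. Each term $A_{ij}x_iy_j$ is replaced by its convex envelope over the current box, and the result is minimized over the feasible points of the cell. The current box is the initial one, tightened by the splits of single variables along the path.

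(b) The *envelope bound* is the infimum of the expectation of $\phi$ over all finitely supported distributions on $X'\times Y'$ whose mean satisfies the joint constraints. Thus it minimizes the exact convex envelope of $\phi$ over the cell, subject to those constraints. It dominates (a), and it dominates the Lagrangian bound obtained by dualizing the joint constraints (cf. Falk [7]).

(c) For a separately constrained program, computing (b) at the root is the original problem. There we use the *algebraic bound of degree $D$*. This is the supremum of the $\gamma$ for which there is a polynomial identity

$$
\phi(x,y)-\gamma=\sum_m p_m(x)\,q_m(y)\,\sigma_m(x,y). \tag{2}
$$

Here $p_m\ge0$ on $X'$, $q_m\ge0$ on $Y'$, $\sigma_m$ is a sum of squares, and each summand has degree at most $D$. On polyhedral cells, $D=2$ already dominates (a), the products of linear inequalities used in [21], and the standard semidefinite relaxation. Larger $D$ covers any fixed level of [16].

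Both of our programs contain the term

$$
h_K(\xi,\zeta)=K(\xi+\zeta)-(2K-1)\xi\zeta,\qquad 0\le\xi,\zeta\le1,\quad K\ge2,
$$

whose purpose is to make the optimal value equal to 1. Checking the corners of the relevant rectangles gives

$$
h_K\ge0,\qquad h_K(0,0)=0,\qquad h_K(1,1)=1,\qquad h_K\ge1\ \text{ if }\xi\ge1/K. \tag{3}
$$

All other objective terms will be products of nonnegative variables with positive coefficients. Hence a cell on which $\xi\ge1/K$ has been imposed has rectangular bound at least 1.

**The jointly constrained program.** Let $n\ge18$ and $t=\lfloor n/18\rfloor-1$. The blocks are $x=(\xi,u)$ and $y=(\zeta,v,z)$, with $u,v,z\in[0,1]^n$. Problem $\mathscr J_n$ is

$$
\begin{aligned}
&\text{minimize} && h_{2n}(\xi,\zeta)+4n^6\,u^Tv\\
&\text{subject to} && \sum_i u_i\ge(t+1)(1-\xi),\qquad \sum_i z_i\le t,\qquad u\le v+z .
\end{aligned}
$$

The joint constraints are $u\le v+z$.

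**The program of a circuit.** A monotone circuit has AND and OR gates of unrestricted fan-in. It is a *formula* if no gate is used twice. The *size* of a formula is its number of occurrences of inputs, and its *depth* is the largest number of gates on a path. We identify a Boolean vector with its support.

Fix $D\ge2$. Let $\Gamma$ be a monotone circuit with $s$ nodes, including the inputs $1,\dots,n$, which computes a nonconstant function $f$. Put

$$
\tau_0=\tfrac12s^{-s},\qquad \tau=4^{-n}\tau_0,\qquad V=4/\tau^2,\qquad \theta=8nV,
$$

$$
B=(2s+4n+3)^D,\qquad M=4\cdot16^DB^3,\qquad \Lambda=2B\,(B+1)!\,\theta^D .
$$

Let $P$ be the convex hull of the plane points

$$
\pi_j=(\pi_{j1},\pi_{j2})=\bigl(\Lambda^{j},\ \Lambda^{-(D+1)j}\bigr),\qquad j=1,\dots,M.
$$

The blocks are $x=(\xi,a,u)$ and $y=(\zeta,b,v)$. There are variables $a_g,b_g\in[0,1]$ for each node $g$. For each input $i$ there are vectors $u_i\in[0,\Lambda^M]^2$ and $v_i\in[0,V\Lambda^{(D+1)M}]^2$. With $g'$ ranging over the children of $g$, the constraints are as follows.

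| Node | Constraints of $X$ | Constraints of $Y$ |
|---|---|---|
| output $g$ | $a_g=1-\xi$ | $b_g=1$ |
| OR gate $g$ | $a_g\le\sum_{g'}a_{g'}$ | $b_g\le b_{g'}$ for all $g'$ |
| AND gate $g$ | $a_g\le a_{g'}$ for all $g'$ | $b_g\le\sum_{g'}b_{g'}$ |
| input $i$ | $u_i\in a_iP$ | $\pi_j^Tv_i\ge Vb_i$ for all $j$ |

Problem $\mathscr C(\Gamma)$ is to minimize

$$
h_2(\xi,\zeta)+\sum_{i=1}^n u_i^Tv_i
$$

over $X\times Y$. The condition $u_i\in a_iP$ consists of $M$ linear inequalities, and $M=O(s^{3D})$. For fixed $D$ the program can therefore be written down in polynomial time. There are at most $B$ monomials of degree at most $D$ in its variables.

Both programs have a feasible point with $\xi=\zeta=1$ and $u=0$, so their optimal values are at most 1.

## The algorithm

We first construct small trees, using only the rectangular bound. In each construction we split at $\xi=1/K$ immediately before the first $x$-node of every path. The upper piece is a leaf with bound at least 1, and no phase is added. We may therefore argue throughout as though $\xi\le1/K$.

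**THEOREM 1.** *Let $1\le k\le\log_2n$. There is a tree for $\mathscr J_n$ with $k$ phases, hyperplane splits, and $\exp(O(kn^{1/k}\log n))$ leaves which certifies 1 with the rectangular bound. In particular, the optimal value is 1, and $\lfloor\log_2n\rfloor$ phases allow a tree with $n^{O(\log n)}$ leaves.*

PROOF. Let $w=\lceil n^{1/k}\rceil$. Divide $\{1,\dots,n\}$ into at most $w$ parts, divide each part likewise, and continue so that the parts at level $k$ are singletons. Set

$$
\Delta_j=\tfrac12(2w)^{-j},\qquad \delta=1/(2n^3).
$$

Since $(2w)^k\le4^kn\le n^3$, we have $\delta\le\Delta_k$.

Write $u(J)=\sum_{i\in J}u_i$, and similarly $z(J)$. At level $j$ we maintain a part $J$ and a number $\alpha$ such that

$$
u(J)\ge\alpha+\Delta_j,\qquad z(J)\le\alpha \tag{4}
$$

throughout the cell. At level 0 this holds with $\alpha=t$, because $\xi\le1/(2n)$.

Let $J_1,J_2,\dots$ be the parts of $J$. To advance one level, one block *measures* and the other *selects*.

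If $x$ measures, we cut the range $[0,n]$ of every $u(J_\ell)$ into intervals of length $\delta$. On a nonempty piece, the lower endpoints $\alpha_\ell$ satisfy

$$
\sum_\ell\alpha_\ell\ge\alpha+\Delta_j-w\delta\ge\alpha+w\Delta_{j+1}.
$$

Every point of the cell therefore satisfies

$$
z(J_\ell)\le\alpha_\ell-\Delta_{j+1} \tag{5}
$$

for some $\ell$. Block $y$ selects by splitting along these hyperplanes in turn, the last inequality holding automatically on the last piece. Each piece satisfies (4) at level $j+1$.

If $y$ measures, we cut the ranges of the $z(J_\ell)$ and let $\alpha_\ell$ be the upper endpoints. The same calculation shows that every point has $u(J_\ell)\ge\alpha_\ell+\Delta_{j+1}$ for some $\ell$, and $x$ selects.

The block that selects also makes the next measurement, within the same phase. Choose the first block so that $x$ makes the $k$th measurement, and stop there. This uses $k$ phases and at most $2\bigl(w(2n^4)^w\bigr)^k$ leaves.

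The last measurement imposes bounds $u_i\ge\alpha_i$ on single variables. By (5), every feasible point of the cell has an index $i$ with $\alpha_i-z_i\ge\Delta_k$. Then $\alpha_i\ge\Delta_k$ and $v_i\ge u_i-z_i\ge\Delta_k$. The envelope of $u_iv_i$ at this point is at least

$$
\alpha_iv_i\ge\Delta_k^2\ge1/(4n^6).
$$

The envelopes of $h_{2n}$ and of the other products are nonnegative, so the bound is at least 1. ∎

Every nonconstant monotone function has a formula of depth at most two and size at most $n2^n$. The size restriction in the next theorem is therefore harmless.

**THEOREM 2.** *Suppose that $f$ has a monotone formula $F$ of size $L\le4^n$ and depth $k$. Then $\mathscr C(\Gamma)$ has a tree with polyhedral cells, $k+1$ phases and at most $(2M+2)L$ leaves which certifies 1 with the rectangular bound. In particular, the optimal value is 1. If $F=\Gamma$, every branching can be taken to be a split of one variable.*

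PROOF. Assume $\xi\le1/2$. Induction on the height $\ell$ of a node $g$ shows that if $a_g\ge\tau_0s^\ell$, then $g$ is true on the set $\{i:a_i\ge\tau_0\}$. Hence $f$ is true on that set. Dually, $f$ is false on the complement of $\{i:b_i\ge\tau_0\}$.

For a subformula $E$ of $F$, define $E^+(a)$ by reading input $i$ as $a_i$, OR as a sum, and AND as a minimum. Define $E^-(b)$ by reading input $i$ as $b_i$, OR as a minimum, and AND as a sum. These functions are concave and piecewise linear, and the preceding paragraph gives $F^+,F^-\ge\tau_0$.

We descend through $F$, maintaining

$$
E^+\ge\tau_0|E|/L,\qquad E^-\ge\tau_0|E|/L \tag{6}
$$

on the cell, where $|E|$ denotes size. At an OR gate, every child inherits the second inequality. At each point of the cell, some child also satisfies the first. We make an $x$-node with one polyhedral piece for each child. An AND gate gives a $y$-node in the same way.

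If $F=\Gamma$, we use the variables $a_g$ and $b_g$ in place of $E^+$ and $E^-$. The gate constraints justify the same steps. The pieces are now obtained by splitting single variables in turn.

On reaching input $i$ we have $a_i,b_i\ge\tau$. By Carathéodory's theorem in the plane, each point of the cell satisfies

$$
u_i\ge(\tau/3)\,\pi_{j'}\quad\text{for some }j'. \tag{7}
$$

Split $u_{i1}$ at the values $\tau\pi_{j1}/4$, $j=1,\dots,M$. The lowest piece is empty. On the piece whose lower endpoint is $\tau\pi_{j1}/4$, the index in (7) has $j'\le j$, so $u_{i2}\ge\tau\pi_{j2}/3$. Split $u_{i2}$ at $\tau\pi_{j2}/4$. Again the lower piece is empty. On the upper piece, the envelopes of the two products in $u_i^Tv_i$ sum to at least

$$
(\tau/4)\,\pi_j^Tv_i\ge\tau^2V/4=1 .
$$

Each occurrence of an input contributes $2M+1$ leaves, and the splits of $\xi$ contribute at most $L$ in total. The final splits add at most one phase. ∎

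## Lower bound proofs

Let $f$ be a nonconstant monotone function on a finite set $R$. Call $S\subseteq R$ *accepted* if $f(S)=1$, and call $T\subseteq R$ *blocking* if $f(R\setminus T)=0$. Every accepted set meets every blocking set. A tree can be viewed as a conversation in which one party holds $S$, the other holds $T$, and they search for a common element. The following is the argument of [12], with a short list of candidates allowed at each leaf.

**LEMMA 1.** *Let a tree have $k\ge1$ phases. Suppose that points $x(S)\in X$ and $y(T)\in Y$ are assigned to all accepted $S$ and all blocking $T$. Suppose also that each leaf $\ell$ has a set $I_\ell\subseteq R$ such that*

$$
S\cap T\cap I_\ell\ne\emptyset\quad\text{whenever }(x(S),y(T))\text{ lies in the cell of }\ell. \tag{8}
$$

*Then $f$ has a monotone formula of depth at most $k+1$ and size at most $\sum_\ell4^{|I_\ell|}$.*

PROOF. For each cell $X'\times Y'$ we construct a formula that is true on every $S$ with $x(S)\in X'$, and false on the complement of every $T$ with $y(T)\in Y'$. At a leaf, (8) shows that either of

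$$
\bigvee_{S:\,x(S)\in X'}\ \bigwedge_{i\in S\cap I_\ell}i,
\qquad\qquad
\bigwedge_{T:\,y(T)\in Y'}\ \bigvee_{i\in T\cap I_\ell}i
$$

will do. After repetitions are removed, each has size at most $|I_\ell|2^{|I_\ell|}\le4^{|I_\ell|}$. Use the first below an $x$-node and the second below a $y$-node.

At an $x$-node take the OR of the children's formulas, and at a $y$-node take the AND. The formula at the root computes $f$. Merging adjacent gates of the same kind and eliminating constants gives depth at most $k+1$. ∎

We shall use a theorem of Boppana [4]: for fixed $d\ge2$, monotone circuits of depth $d$ for the majority of $r$ bits have size $\exp(\Omega(r^{1/(d-1)}))$.

**THEOREM 3.** *Fix $k\ge1$. Every tree for $\mathscr J_n$ with $k$ phases which certifies a positive value with the envelope bound has $\exp(\Omega(n^{1/k}))$ leaves.*

PROOF. Let the tree have $N$ leaves. For a leaf $\ell$, let $Z_\ell$ be the set of zero-one points of its cell at which $\phi=0$. Since the bound is positive, no point in the convex hull of $Z_\ell$ satisfies $u\le v+z$. By separation there is a vector $\lambda^\ell\ge0$ with

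$$
(\lambda^\ell)^T(u-v-z)>0\quad\text{on }Z_\ell. \tag{9}
$$

If $Z_\ell$ is empty, take $\lambda^\ell=0$. Fix an ordering of the coordinates in which $\lambda^\ell_i$ is nonincreasing.

Now mark each coordinate independently with probability $1/9$, using the same marking for all leaves. Scan the coordinates in the order belonging to $\ell$. Match each marked coordinate to an earlier unmarked coordinate that is still unmatched, if there is one. Let $I_\ell$ be the set of marked coordinates left unmatched.

Consider the walk that rises by 1 at a marked coordinate and falls by 1 at an unmarked one. Whenever a marked coordinate is left unmatched, the height of the walk equals the number left unmatched so far. Thus $|I_\ell|$ is at most the maximum height. Since 8 raised to the height is a martingale,

$$
\Pr(|I_\ell|\ge j)\le8^{-j},\qquad\text{and so}\qquad \mathbb E\,4^{|I_\ell|}\le2 .
$$

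Let $r=2t+1\le\lfloor n/9\rfloor$. At least $r$ coordinates are marked with probability at least $1/2$. We can therefore fix a marking with at least $r$ marked coordinates and $\sum_\ell4^{|I_\ell|}\le4N$.

Let $R$ consist of $r$ marked coordinates, and let $f$ be majority on $R$. Its accepted sets and its blocking sets are the subsets with at least $t+1$ elements. Using indicator vectors, define

$$
x(S)=(0,\mathbf 1_S),\qquad y(T)=\bigl(0,\ \mathbf 1_{\{1,\dots,n\}\setminus R},\ \mathbf 1_{R\setminus T}\bigr).
$$

These points belong to $X$ and $Y$, and $\phi(x(S),y(T))=0$. The vector $u-v-z$ equals $1$ on $S\cap T$, equals $-1$ outside $R$, and is nonpositive elsewhere.

Suppose that this pair lies in the cell of $\ell$ and that $S\cap T$ misses $I_\ell$. Then each positive entry of $u-v-z$ is matched to its own entry $-1$, whose weight in $\lambda^\ell$ is at least as large. This contradicts (9).

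Hence (8) holds for the sets $I_\ell\cap R$. Lemma 1 gives a monotone formula of depth at most $k+1$ and size at most $4N$ for the majority of $r=\Omega(n)$ bits. Boppana's theorem completes the proof. ∎

Theorems 1 and 3 together determine the exponent.

**COROLLARY.** *For fixed $k$, the smallest tree with $k$ phases which certifies the optimal value of $\mathscr J_n$ has $\exp(n^{1/k+o(1)})$ leaves, with either the rectangular or the envelope bound. With these bounds, branching on one block alone requires $2^{\Omega(n)}$ leaves.*

For $\mathscr C(\Gamma)$ we must control the polynomials in (2) at exponentially many points at once. We use the fact that subset sums have few orders of magnitude. The next lemma is a crude form of one attributed to Goemans in [19].

**LEMMA 2.** *Given $m$ real numbers, there are at most $m$ positive numbers $\omega$, called scales, such that the absolute value of every nonzero subset sum lies in one of the intervals $[\omega/(m+1)!,\ \omega]$.*

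PROOF. Repeatedly take as a scale the largest absolute value not yet covered. If this could be done $m+1$ times, we would obtain nonzero subset sums $s_1,\dots,s_{m+1}$ with $|s_{j+1}|<|s_j|/(m+1)!$.

By Cramer's rule, their incidence vectors satisfy a nontrivial linear relation with integer coefficients of absolute value at most $m!$. The sums satisfy the same relation. Its first nonzero term exceeds all later terms together in absolute value, which is impossible. ∎

**THEOREM 4.** *Suppose that a tree for $\mathscr C(\Gamma)$ with $N$ leaves and $k\ge1$ phases certifies $1/2$ with the algebraic bound of degree $D$. Then there are points $x(S),y(T)$ and sets $I_\ell$ satisfying (8), with*

$$
\sum_\ell4^{|I_\ell|}\le2N. \tag{10}
$$

*Consequently $f$ has a monotone formula of size at most $2N$ and depth at most $k+1$.*

PROOF. Choose $\kappa_1,\dots,\kappa_n$ independently and uniformly from $\{1,\dots,M\}$.

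*The points.* For accepted $S$, let $x(S)$ have $\xi=0$, let $a_g$ be the value of node $g$ on $S$, and put $u_i=a_i\pi_{\kappa_i}$. For blocking $T$, let $y(T)$ have $\zeta=0$, let $1-b_g$ be the value of $g$ on the complement of $T$, and put

$$
v_i=b_iV\bigl(\Lambda^{-\kappa_i},\ \Lambda^{(D+1)\kappa_i}\bigr).
$$

The gate constraints hold, and

$$
\pi_j^Tv_i=b_iV\bigl(\Lambda^{j-\kappa_i}+\Lambda^{(D+1)(\kappa_i-j)}\bigr)\ge b_iV .
$$

Thus both points are feasible. Moreover $u_i^Tv_i$ equals $2V$ for $i\in S\cap T$ and is zero otherwise.

Give each empty leaf the empty set. At a nonempty leaf, fix an identity (2) with $\gamma>1/3$, chosen independently of $\kappa$. By Carathéodory's theorem for cones we may assume that it has at most $B$ summands. (A similar sparsity argument for leaves appears in Dadush and Tiwari [5].)

*Ties.* Let $I\subseteq\{1,\dots,n\}$, and call the coordinates of $u_i$ with $i\notin I$ *free*. Group the monomials of $p_m$ according to their part $\mu$ in the free coordinates. Since $\xi$ and all $a_g$ are zero or one at $x(S)$, this gives

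$$
p_m(x(S))=\sum_\mu c_{m\mu}(S)\,\Lambda^{e_\mu(\kappa)},\qquad
e_\mu(\kappa)=\sum_{i\notin I}\bigl(\mu_{i1}-(D+1)\mu_{i2}\bigr)\kappa_i . \tag{11}
$$

Here $\mu_{i1},\mu_{i2}$ are the exponents of $u_{i1},u_{i2}$ in $\mu$. Each $c_{m\mu}(S)$ is a subset sum of a list having one number for each monomial in the group. The subset depends on $S$, but the list depends only on $(\kappa_i)_{i\in I}$.

Apply Lemma 2 to each list. For each $m$ this produces at most $B$ pairs $(\mu,\omega)$. A *candidate* consists of an index $m$ and two of its pairs $(\mu,\omega)$, $(\mu',\omega')$ with $\mu\ne\mu'$. There are at most $B^3$ candidates. A candidate is a *tie* if

$$
\bigl|\log_\Lambda(\omega/\omega')+e_\mu(\kappa)-e_{\mu'}(\kappa)\bigr|<1 .
$$

Choose $i$ at which $\mu$ and $\mu'$ differ. Since $|\mu_{i1}-\mu'_{i1}|\le D$, the coefficient of $\kappa_i$ in $e_\mu-e_{\mu'}$ is a nonzero integer. With the other entries of $\kappa$ fixed, at most two values of $\kappa_i$ give a tie. Conditionally on $(\kappa_i)_{i\in I}$, each candidate is therefore a tie with probability at most $2/M$.

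*The set $I_\ell$.* Start with $I=\emptyset$. While there is a tie, choose one and add to $I$ all indices occurring in $\mu$ or $\mu'$. Then recompute the groups and scales. Each step adds between 1 and $2D$ indices. Let $I_\ell$ be the final set.

For any fixed $I$ and fixed $(\kappa_i)_{i\in I}$, the probability that some sequence of $j$ such steps is possible is at most $(2B^3/M)^j$. This follows by induction on $j$, summing over the first candidate. Whether that candidate is a tie is determined by the entries of $\kappa$ in the enlarged set, and the induction hypothesis applies conditionally on those entries. Hence

$$
\mathbb E\,4^{|I_\ell|}\le\sum_{j\ge0}4^{2Dj}(2B^3/M)^j=\sum_{j\ge0}2^{-j}=2 .
$$

Summing over the leaves, we may fix $\kappa$ so that (10) holds.

*Verification of (8).* Let $(x(S),y(T))$ lie in the cell of $\ell$, and take $I=I_\ell$. There are no ties. Thus any two nonzero terms of (11) differ in absolute value by a factor of at least

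$$
\Lambda/(B+1)!=2B\theta^D .
$$

Obtain $\tilde x$ from $x(S)$ by dividing all free coordinates by $\theta$. This multiplies each term of (11) by a number in $[\theta^{-D},1]$. If all terms vanish, they still do. Otherwise the same term determines the sign of the sum before and after the change. Since $p_m(x(S))\ge0$, we conclude that $p_m(\tilde x)\ge0$ for every $m$.

The point $\tilde x$ need not be feasible, but (2) is an identity, and it gives $\phi(\tilde x,y(T))\ge\gamma>1/3$. If $S\cap T$ missed $I_\ell$, we would instead have

$$
\phi(\tilde x,y(T))=\sum_{i\in S\cap T}2V/\theta\le1/4 .
$$

This proves (8), and Lemma 1 supplies the formula. ∎

**COROLLARY.** *Let $L(f)$ be the least size of a monotone formula for $f$. Let $N^*$ be the least number of leaves in a tree for $\mathscr C(\Gamma)$ which certifies a given $\gamma\in[1/2,1]$ with the algebraic bound of degree $D$. Then*

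$$
\tfrac12L(f)\le N^*\le(2M+2)L(f).
$$

*The same inequalities hold for polyhedral cells with the rectangular bound.*

Let $\Gamma_{k,w}$ be the complete $w$-ary formula of depth $k$ on $w^k$ distinct inputs, with alternating levels and OR gates next to the inputs. The counting argument below is a form of round elimination. The depth hierarchy for monotone formulas is due to Klawe, Paul, Pippenger and Yannakakis [13]; see also Nisan and Wigderson [18].

**THEOREM 5.** *Fix $D\ge2$ and let $k,w\ge2$. Problem $\mathscr C(\Gamma_{k,w})$ has a tree with $k$ phases and $O(w^{(3D+1)k})$ leaves which splits only single variables and certifies the optimal value 1 with the rectangular bound. Every tree with $k-1$ phases which certifies $1/2$ with the algebraic bound of degree $D$ has more than $2^{w/3-2}$ leaves.*

PROOF. For the first assertion use Theorem 2 with $F=\Gamma_{k,w}$. The lowest gates give $x$-nodes, so the final splits add no phase.

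For the second, suppose that such a tree has $N$ leaves with $4N\le2^{w/3}$. Take the points and sets provided by Theorem 4.

For a subformula $E$, let $\mathcal S(E)$ and $\mathcal T(E)$ be its families of minimal accepted sets and minimal blocking sets. If $E$ is the OR of $E_1,\dots,E_w$, then $\mathcal S(E)$ is the disjoint union of the equally large families $\mathcal S(E_j)$, and $\mathcal T(E)$ is the Cartesian product of the $\mathcal T(E_j)$. For AND the roles are reversed. By induction, every member of $\mathcal S(E)$ meets every member of $\mathcal T(E)$ in exactly one input.

Say that $x$ *owns* the OR gates and $y$ owns the AND gates. By inserting empty phases, regard every path as having exactly $k$ alternating phases, beginning with the block that does not own the output gate.

We descend through the tree and the formula together. At a subformula $E$ we keep a subfamily of $\mathcal S(E)$ for $x$ and a subfamily of $\mathcal T(E)$ for $y$, with the following properties.

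* Each member is the restriction to $E$ of a minimal set of the whole formula whose point lies in the corresponding factor of the current cell.
* The owner's subfamily has density at least $1/2$, and the other has density at least $1/4$.
* The next phase belongs to the nonowner.

Initially we take the full families. The next phase ends in at most $N$ nodes, whose cells cover the current one. At one of them the nonowner retains density at least $1/(4N)\ge2^{-w/3}$. Move to that node.

Suppose that $E$ is not a lowest gate. The owner's subfamily has density at least $1/4$ within at least $w/3$ of the children. For one of these children, the projection of the nonowner's subfamily has density at least $1/2$. Otherwise the product of the projections would have density below $2^{-w/3}$. Move to this child and restrict both subfamilies. Ownership changes, and all three properties are restored.

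After the $k$th phase we are at a leaf $\ell$ and a lowest OR gate. Block $x$ retains at least $w/2$ of the singletons of this gate, and block $y$ retains the set of all its inputs. For each retained singleton $\{i\}$, the corresponding minimal sets of the whole formula meet exactly in $i$. By (8), $i\in I_\ell$.

Hence $|I_\ell|\ge w/2$, and (10) gives $2^w\le2N$. This contradicts $4N\le2^{w/3}$. ∎

## Computational considerations

Our lower bounds count leaves and place no limit on the effort spent choosing the subdivisions. They therefore apply to every branching rule within the model. The upper bounds use prescribed splits. We do not claim that the selection rule of [1] finds them.

Theorem 5 also applies to cuts. A simplicial concavity cut removes a part of the current $X'$ that lies in a simplex whose vertices $x^j$ satisfy $\phi(x^j,y)\ge\gamma$ on the current $Y'$. If $\lambda_j(x)$ are the barycentric coordinates, then

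$$
\phi(x,y)-\gamma=\sum_j\lambda_j(x)\bigl(\phi(x^j,y)-\gamma\bigr)
$$

is an identity (2) of degree two. Suppose that $m$ such cuts, made in either block and in any order, exhaust one of the polytopes. Partition $X$ and $Y$ according to the cut, if any, that removes each point. Every product of two pieces is certified by the earlier of its cuts. This gives a tree with two phases and at most $(m+1)^2$ leaves. Certifying $1/2$ for $\mathscr C(\Gamma_{3,w})$ therefore takes $2^{\Omega(w)}$ such cuts, although polynomially many rectangles solve the problem.

Some of the variables that we split occur in no product. This is inessential. Add $\eta(\sum_ix_i)(\sum_jy_j)$ to either objective, with $\eta>0$ so small that this term is at most $1/100$ on the initial box. Every variable of one block now multiplies every variable of the other. Our trees still certify 1, and the optimum is at most $1.01$. The lower bound proofs still apply to trees certifying $1/2$, with $Z_\ell$ defined by the original objective.

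The results have the following limits.

* Splits involving both blocks are excluded, and they can be stronger. For $\mathscr J_n$, the disjunction $u_i-z_i\ge1/(2n)$, $i=1,\dots,n$, leads to a tree with $O(n)$ leaves.
* Theorem 3 allows any reformulation of each block separately. It does not cover bounds that multiply the joint constraints by other inequalities.
* Theorems 4 and 5 allow all products up to the fixed degree. However, their programs have exponentially large coefficients, and the bound must be formed in the stated variables.

## Extensions

The separation in Theorem 5 has the largest possible form. The next result holds for every program (1) and each of our bounds. It adapts the balancing of formulas due to Spira [22] so that the cells remain convex.

**THEOREM 6.** *Let a tree with $N\ge2$ leaves consist of two-way splits by hyperplanes in $x$ or in $y$. For each $k\ge2$ there is a tree with $k$ phases which uses the same hyperplanes, certifies the same value, and has at most $N^{2(k-1)N^{1/(k-1)}}$ leaves.*

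PROOF. Put $r=N^{1/(k-1)}$. In a subtree with $N'>1$ leaves, call a node *large* if it has more than $\max\{1,N'/r\}$ leaves below it. The large nodes lie on fewer than $r$ paths from the root of the subtree.

Apply the $x$-splits of one such path in order, each time continuing only in the piece that stays on the path. This divides the $x$-space into at most $N$ pieces. Doing so for all the paths gives at most $N^r$ pieces. Treat the $y$-splits in the same way.

Each of the at most $N^{2r}$ product cells now determines a route to a node that is not large, and all splits on that route have been imposed. Repeat the construction in the subtree of that node. After at most $k-1$ stages, each cell lies in a leaf of the original tree and has at least its bound.

The two blocks may be treated in either order within a stage. Beginning each stage with the block that ended the previous one gives $k$ phases. ∎

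For bounds of fixed degree, Theorems 5 and 6 show that restricting a tree of $N$ leaves to a fixed number $k\ge2$ of phases costs $\exp(N^{\Theta(1/k)})$ leaves in the worst case.

Other results on monotone formulas transfer through the corollary to Theorem 4. Connectivity of two specified vertices in a graph on $m$ vertices has polynomial monotone circuits and monotone formula size $m^{\Theta(\log m)}$ [12]. The corresponding bilinear programs therefore have smallest trees of size $m^{\Theta(\log m)}$.

Finally, the tree structure itself can be expensive. By the proof of Theorem 2, the feasible set of every $\mathscr C(\Gamma)$ is covered by the $nM+1$ boxes

$$
\{\xi\ge1/2\},\qquad \{b_i\ge\tau,\ u_i\ge\tau\pi_j/4\}\quad(1\le i\le n,\ 1\le j\le M),
$$

each of which has rectangular bound at least 1. Raz and McKenzie [20] give functions with polynomial monotone circuits and monotone depth $\Omega(n^\epsilon)$ at fan-in two, for some $\epsilon>0$. Since a monotone formula of size $L$ can be balanced to depth $O(\log L)$ [23], their monotone formulas have size $\exp(\Omega(n^\epsilon))$. For the resulting programs, a polynomial list of overlapping boxes proves optimality. By Theorem 4, every tree that does so with the algebraic bound of degree $D$ has $\exp(\Omega(n^\epsilon))$ leaves, however many phases it uses.

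## References

[1] Al-Khayyal, F. A. and Falk, J. E. (1983). Jointly Constrained Biconvex Programming. *Math. Oper. Res.* **8** 273–286.

[2] Ben-Tal, A., Eiger, G. and Gershovitz, V. (1994). Global Minimization by Reducing the Duality Gap. *Math. Programming* **63** 193–212.

[3] Boland, N., Dey, S. S., Kalinowski, T., Molinaro, M. and Rigterink, F. (2017). Bounding the Gap between the McCormick Relaxation and the Convex Hull for Bilinear Functions. *Math. Programming* **162** 523–535.

[4] Boppana, R. B. (1986). Threshold Functions and Bounded Depth Monotone Circuits. *J. Comput. System Sci.* **32** 222–229.

[5] Dadush, D. and Tiwari, S. (2020). On the Complexity of Branching Proofs. *Proc. 35th Computational Complexity Conference.*

[6] Epperly, T. G. W. and Pistikopoulos, E. N. (1997). A Reduced Space Branch and Bound Algorithm for Global Optimization. *J. Global Optim.* **11** 287–311.

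[7] Falk, J. E. (1969). Lagrange Multipliers and Nonconvex Programs. *SIAM J. Control* **7** 534–545.

[8] Floudas, C. A. and Visweswaran, V. (1993). Primal-Relaxed Dual Global Optimization Approach. *J. Optim. Theory Appl.* **78** 187–225.

[9] Gläser, M. and Pfetsch, M. E. (2024). Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation. *Proc. ACM-SIAM Symposium on Discrete Algorithms.*

[10] Impagliazzo, R., Pitassi, T. and Urquhart, A. (1994). Upper and Lower Bounds for Tree-Like Cutting Planes Proofs. *Proc. 9th IEEE Symposium on Logic in Computer Science* 220–228.

[11] Kannan, R. and Barton, P. I. (2018). Convergence-Order Analysis of Branch-and-Bound Algorithms for Constrained Problems. *J. Global Optim.* **71** 753–813.

[12] Karchmer, M. and Wigderson, A. (1990). Monotone Circuits for Connectivity Require Super-Logarithmic Depth. *SIAM J. Discrete Math.* **3** 255–265.

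[13] Klawe, M., Paul, W. J., Pippenger, N. and Yannakakis, M. (1984). On Monotone Formulae with Restricted Depth. *Proc. 16th ACM Symposium on Theory of Computing* 480–487.

[14] Konno, H. (1976). A Cutting Plane Algorithm for Solving Bilinear Programs. *Math. Programming* **11** 14–27.

[15] Krajíček, J. (1997). Interpolation Theorems, Lower Bounds for Proof Systems, and Independence Results for Bounded Arithmetic. *J. Symbolic Logic* **62** 457–486.

[16] Lasserre, J. B. (2001). Global Optimization with Polynomials and the Problem of Moments. *SIAM J. Optim.* **11** 796–817.

[17] McCormick, G. P. (1976). Computability of Global Solutions to Factorable Nonconvex Programs: Part I. *Math. Programming* **10** 147–175.

[18] Nisan, N. and Wigderson, A. (1993). Rounds in Communication Complexity Revisited. *SIAM J. Comput.* **22** 211–219.

[19] Radzik, T. (1992). Newton's Method for Fractional Combinatorial Optimization. *Proc. 33rd IEEE Symposium on Foundations of Computer Science* 659–669.

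[20] Raz, R. and McKenzie, P. (1999). Separation of the Monotone NC Hierarchy. *Combinatorica* **19** 403–435.

[21] Sherali, H. D. and Alameddine, A. (1992). A New Reformulation-Linearization Technique for Bilinear Programming Problems. *J. Global Optim.* **2** 379–410.

[22] Spira, P. M. (1971). On Time-Hardware Complexity Tradeoffs for Boolean Functions. *Proc. 4th Hawaii International Conference on System Sciences* 525–527.

[23] Wegener, I. (1983). Relating Monotone Formula Size and Monotone Depth of Boolean Functions. *Inform. Process. Lett.* **16** 41–42.
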